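\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\epsilon}
\newcommand{\vt}{\vartheta}
\title{The Size of Rational Misperception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Bayesian decision maker who chooses the regressor in $y=\alpha+\beta x+\varepsilon$ to maximize discounted payoff does not learn the slope. How wrong does it end up, and which wrong beliefs is it willing to keep? We answer both questions for general payoffs with a regular interior optimum. As the discount factor $\delta$ tends to one, the permanent errors in the slope and in the action are of exact order $(1-\delta)^{1/4}$, and the expected permanent loss is of exact order $(1-\delta)^{1/2}$. In the same limit, a Berk--Nash equilibrium persists if and only if its slope variance does not exceed an explicit threshold. Above the threshold experimentation resumes, and the variance that remains forever follows an arcsine law that is the same for all payoffs. With a quadratic cost of action, the threshold for experimentation is exact at every discount factor.
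\end{abstract}

\section{Introduction}

A firm that sets a price or an advertising budget $x_t$ and then observes
\[
y_t=\alpha+\beta x_t+\varepsilon_t
\]
runs a regression on data of its own making. Kaji, Kandori and Yamamoto (2026a,b), henceforth KKY~I and KKY~II, prove that it does not learn $\beta$, even if its model is right and it experiments optimally. For every discount factor $\delta<1$ and almost every regular parameter, the estimated slope converges to a wrong value with probability one. These theorems leave open whether the failure matters, since a nonzero error may be too small to notice. How wrong is the firm in the end? And which wrong beliefs will it keep?

The obstacle is that a discounted objective says little about the long run. Let $N=\delta/(1-\delta)$ be the effective horizon. The usual trade-off between exploration and exploitation suggests an error of order $N^{-1/4}$ after $N$ periods. But infinitely many periods follow, in which actions keep responding to beliefs and keep producing information. They carry almost no weight in the objective, and the Bellman equation has no known solution.

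We show that this infinite future improves precision by only a bounded factor. With probability close to one, the permanent errors in the slope and in the action lie between two constant multiples of $N^{-1/4}$. The expected loss per period that remains forever is of exact order $N^{-1/2}$. Patience is thus a weak remedy: halving the scale of the error takes a horizon sixteen times as long.

We also identify the beliefs at which learning can stop. Let $\gamma$ be the response coefficient of KKY~I, which measures how the action reacts to a revision of the slope. For payoffs that are quadratic in the action, the critical posterior variance of the slope is
\begin{equation}\label{eq:intro}
\bar w=\frac{1}{2|\gamma|}\sqrt{\frac{1-\delta}{\delta}}.
\end{equation}
For other payoffs the factor $1/2$ is replaced by an explicit function of the price of information. Consider a patient decision maker who starts at an equilibrium with slope variance $\rho\bar w$. If $\rho\le1$, it stays there. If $\rho>1$, it experiments, and its final variance $w_\infty$ satisfies
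\[
P(w_\infty\le v\bar w)\longrightarrow\frac2\pi\arcsin\sqrt{\frac{\rho-1}{\rho-v}},\qquad 0<v\le1 .
\]
So the long-run outcome of optimal experimentation has a closed form, although the optimal policy has none that we know of.

Incomplete learning by optimizers goes back to Rothschild (1974) and McLennan (1984). Easley and Kiefer (1988), Kiefer and Nyarko (1989) and Aghion et al.\ (1991) show that a limit action is myopically optimal and confirms the limit belief. In the regression model these conditions leave a continuum of candidates, of arbitrary variance. Wieland (2000) studies optimal experimentation near them numerically. The closest result is that of KKY~II, who prove persistence when the variance is sufficiently small, for fixed $\delta$ and with an unspecified bound. Theorem~\ref{thm:arc} locates the boundary and describes what happens beyond it. Keller and Rady (1999) find a switch between regimes of experimentation in a different model, with two states.

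A second literature bounds the cost of learning. Fudenberg and He (2026) give conditions under which it vanishes with patience. Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) show that regret over $T$ periods is of order $\sqrt T$ in pricing models. Our upper bound on the loss comes from an argument of that familiar kind. Our lower bound does not follow from regret bounds, because policies with the optimal order of regret can learn the parameter completely.

The proofs borrow the shifted action gap and its contraction in a fractional moment from KKY~I, and from KKY~II the idea of locating optimal actions by comparing values. The threshold arises where a Riccati equation with multiplicative noise loses its solution, a phenomenon known from Athans, Ku and Gershwin (1977). The new work is to control optimal behavior uniformly in $\delta$, at all dates and all the way up to the threshold.

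Section~\ref{sec:model} sets out the model and the threshold, and Section~\ref{sec:results} the results. The Appendix contains the proofs.

\section{Model}\label{sec:model}

At each date $t=0,1,\dots$ the decision maker picks $x_t$ from a compact interval $X$ with nonempty interior and observes $y_t=\alpha+\beta x_t+\varepsilon_t$. The shocks are i.i.d.\ $N(0,1)$. The parameter $\vt=(\alpha,\beta)$ is independent of them and has a nondegenerate Gaussian prior $\mu$. All probabilities are prior-predictive.

\subsection{Posterior beliefs}

The belief at the start of date $t$ is Gaussian. We write it as $p_t=(\theta_t,\Sigma_t)$, with mean $\theta_t=(a_t,b_t)$ and covariance
\[
\Sigma_t=\begin{pmatrix}u_t+\bar x_t^2w_t&-\bar x_tw_t\\-\bar x_tw_t&w_t\end{pmatrix}.
\]
Here $w_t=1/V_t$ is the variance of the slope, $\bar x_t$ is the average past action, and $u_t=1/A_t$ is the variance of $\alpha+\beta\bar x_t$. With $d_t=x_t-\bar x_t$,
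\begin{equation}\label{eq:update}
A_{t+1}=A_t+1,\qquad \bar x_{t+1}=\bar x_t+\frac{d_t}{A_{t+1}},\qquad V_{t+1}=V_t+\frac{A_t}{A_{t+1}}d_t^2 .
\end{equation}
Under every policy, $p_t$ converges almost surely to a belief $p_\infty$, which is the law of $\vt$ given the whole history. If $w_\infty>0$, then $x_t$ and $\bar x_t$ have a common limit $x_\infty$ (KKY~I, Lemmas 3 and S1.1 and Remark S1.3).

\subsection{Optimal policies}

The period payoff is $U(x,y)$. We impose the same condition as KKY~II.

\begin{assumption}
$U$ is Borel in $y$ and four times continuously differentiable in $x$, and $|\partial_x^jU(x,y)|\le Ce^{C|y|}$ for $j\le4$ and some $C$.
\end{assumption}

Let $G(x,m)=E\,U(x,m+\varepsilon)$, $g(x;\vt)=G(x,\alpha+\beta x)$ and $g^*(\vt)=\max_xg(x;\vt)$. For a belief $p$, let $g(x;p)$ be the expectation of $g(x;\vt)$, and let $J(p)=\max_xg(x;p)$ be the myopic payoff.

Fix $\delta\in(0,1)$ and put $N=\delta/(1-\delta)$. A policy may be randomized and may depend on the whole history. It is \emph{optimal} if it maximizes $E\sum_t\delta^tU(x_t,y_t)$. With $\mathcal V(p)$ the optimal value,
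\[
W(p)=\mathcal V(p)-\frac{J(p)}{1-\delta}\ge0
\]
is the \emph{value of learning}. The \emph{permanent loss} of an optimal policy is $L=\lim_t[g^*(\vt)-g(x_t;\vt)]$, which exists by Lemma~\ref{lem:value}.

\subsection{Berk--Nash equilibria and the threshold}

A belief with $u=0$ is supported on a line of parameters that agree on the mean outcome at $\bar x$. Suppose that $\bar x$ is myopically optimal under it. Then the belief and the action form a Berk--Nash equilibrium (Esponda and Pouzo, 2016) for every true parameter on that line. We ask how much slope variance such an equilibrium can bear when the decision maker looks ahead.

As in KKY~I, let $\Theta^I$ be the open set of \emph{interior regular} parameters. At these, $g(\cdot;\vt)$ has a unique maximizer $h(\vt)$, the maximizer is interior, and
\[
Q(\vt)=-g_{xx}(h(\vt);\vt)>0,\qquad M(\vt)=G_m\bigl(h(\vt),\alpha+\beta h(\vt)\bigr)\ne0 .
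\]
The response coefficient is $\gamma=h_b-h\,h_a=M/Q$.

By \eqref{eq:update}, a deviation from $h$ to $x$ buys about $(x-h)^2$ units of precision. Small deviations cost $Q/2$ per unit, but large ones may be cheaper.

\begin{definition}[Threshold]
For $\vt\in\Theta^I$, the \emph{relative price of information} is
\[
\kappa_0(\vt)=\inf_{x\in X,\ x\ne h(\vt)}\frac{g^*(\vt)-g(x;\vt)}{\frac12Q(\vt)(x-h(\vt))^2}\in(0,1].
\]
With $\kappa=\min\{\kappa_0,\frac12\}$, the \emph{threshold} is
\[
\bar w(\vt)=\frac{1}{|\gamma(\vt)|}\sqrt{\frac{\kappa(\vt)(1-\kappa(\vt))}{N}} .
\]
\end{definition}

\subsection{Examples}

In the three examples of KKY~I, $g$ is quadratic in $x$. Hence $\kappa_0=1$, and the threshold is \eqref{eq:intro}.

\begin{example}[Advertising]\label{ex:ad}
If $U=y-x^2/2$, then $\gamma=1$ and $\bar w=1/(2\sqrt N)$.
\end{example}

\begin{example}[Pricing]
If $U=(x-k)y$, then $\bar w=|\beta|/(|h-k|\sqrt N)$. A seller with a thin margin tolerates more uncertainty about demand.
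\end{example}

\begin{example}[Inflation]
If $U=-(y-y^*)^2-\omega x^2$, then $\bar w=(\beta^2+\omega)^2/(2\omega|y^*-\alpha|\sqrt N)$.
\end{example}

The case $\kappa_0<1/2$ occurs, for instance, when $U=y-\sqrt{1+x^2}$ and $X$ is wide.

\section{Main Results}\label{sec:results}

\subsection{The fourth-root law}

We begin with a fixed prior and an increasingly patient decision maker. The proof is in Appendix~\ref{app:root}.

\begin{theorem}[Fourth-root law]\label{thm:root}
Fix a nondegenerate Gaussian prior $\mu$, and suppose that $\Theta^I$ is nonempty. For every $\eps>0$ there are $C<\infty$ and $\delta_0<1$ such that the following hold for every $\delta\ge\delta_0$ and every optimal policy.
\begin{enumerate}
\item[(i)] With probability at least $1-\eps$ conditional on $\vt\in\Theta^I$,
\[
C^{-1}\bar w(\vt)\le w_\infty\le(1+\eps)\,\bar w(\vt),
\]
and both $|b_\infty-\beta|$ and $|x_\infty-h(\vt)|$ lie between $C^{-1}(1-\delta)^{1/4}$ and $C(1-\delta)^{1/4}$.
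\item[(ii)] $C^{-1}\sqrt{1-\delta}\le E[L]\le C\sqrt{1-\delta}$.
\end{enumerate}
\end{theorem}

The proof shows that precision is already of order $\sqrt N$ at date $N$. So the first effective horizon delivers a nonvanishing share of all that will ever be learned. To second order, a residual variance $w$ costs $Q\gamma^2w/2$ per period. At the threshold \eqref{eq:intro} this equals $|M|/(4\sqrt N)$, whatever the curvature of the payoff.

The main point is the lower bound on $w_\infty$, and the danger to it is a late revision of beliefs. After a long record at one action, a lasting move to a slightly different action yields a very large amount of precision. The proof shows that, within a bounded number of horizons, there is a date at which the myopic action almost equals the average action and the variance is at most slightly above $\bar w$. From such a date the mechanism of the next subsection ends learning.

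\subsection{Persistence of equilibria and the arcsine law}

We now start the decision maker near a Berk--Nash equilibrium, with a record at one action that is long relative to its horizon. The proof is in Appendix~\ref{app:arc}.

\begin{theorem}[Sharp threshold and arcsine law]\label{thm:arc}
Let $\vt^e\in\Theta^I$. Consider a sequence of discount factors $\delta\to1$ and of nondegenerate Gaussian priors with
\[
\theta_0\to\vt^e,\qquad Nu_0\to0,\qquad N^{1/4}\bigl(\bar x_0-h(\theta_0)\bigr)\to0,\qquad \frac{w_0}{\bar w(\vt^e)}\to\rho\in(0,\infty).
\]
Under any optimal policies:
\begin{enumerate}
\item[(i)] If $\rho\le1$, then $w_\infty/w_0\to1$ and $\sup_t|b_t-b_0|/\sqrt{w_0}\to0$ in probability.
\item[(ii)] If $\rho>1$, then for every $v\in(0,1]$,
\[
P\bigl(w_\infty\le v\,\bar w(\vt^e)\bigr)\to\frac2\pi\arcsin\sqrt{\frac{\rho-1}{\rho-v}} .
\]
\end{enumerate}
\end{theorem}

The limit in (ii) has an atom at zero, where the decision maker learns the slope far more precisely than it set out to. Take identical firms that start at twice the threshold. In the limit, half of them remove almost all of their uncertainty, and the other half stop with a variance of the order of $\bar w$.

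The threshold can be read off informally from the advertising example with $u=0$. Let $D=b-\bar x$ be the gap between the myopic action and the average action, and double all payoffs. Choosing $d=x-\bar x$ costs $(d-D)^2$ today and moves $b$ with variance about $w^2d^2$. The better decisions that follow are worth $Nw^2d^2$. The move also widens the gap on average, and a gap makes later experiments cheaper. Suppose that a gap is worth $(S-1)ND^2$. Then a unit of precision is worth $\lambda=Nw^2S$. The best choice is $d=D/(1-\lambda)$, and it yields $\lambda D^2/(1-\lambda)$ per period. Consistency requires $S=1/(1-\lambda)$, that is,
\[
Nw^2=\lambda(1-\lambda).
\]
There is no solution when $Nw^2>1/4$, because the gains from one experiment financing the next then compound faster than they are discounted. With a general payoff, a distant experiment also becomes profitable once $\lambda>\kappa_0$. These two limits together give $\bar w$.

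Below the threshold a zero gap is absorbing, and above it learning cannot stop. When time is measured by the reduction in variance, the gap is a Brownian motion under any policy. The policy sets the speed at which this clock runs, but the clock always stops at the first zero after the threshold. The law of that zero is L\'evy's arcsine law.

\subsection{Arbitrary discount factors}

The compounding argument gives a bound that needs no limit in $\delta$. Let $Q_\infty=-g_{xx}(x_\infty;p_\infty)$ and $M_\infty=G_m(x_\infty,a_\infty+b_\infty x_\infty)$. The next two results are proved in Appendix~\ref{app:fixed}.

\begin{theorem}[Ceiling on permanent uncertainty]\label{thm:ceiling}
For every $\delta\in(0,1)$, every nondegenerate Gaussian prior and every optimal policy, almost surely on the event that $w_\infty>0$ and $x_\infty$ is interior,
\[
2\sqrt N\,|M_\infty|\,w_\infty\le Q_\infty .
\]
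\end{theorem}

This adds a second-order condition to the classical description of limit beliefs. With a quadratic cost it marks exactly where experimentation starts to pay.

\begin{proposition}[Exact threshold]\label{prop:ad}
In Example~\ref{ex:ad}, fix $\delta\in(0,1)$ and a belief $p$ with $u=0$, $b=\bar x\in\operatorname{int}X$ and $4Nw^2=1+\eps$. If $\eps\le0$, then $W(p)=0$. If $0<\eps\le1$, then $0<W(p)\le Ce^{-c/\sqrt\eps}$, where $C,c>0$ depend only on $\delta$.
\end{proposition}

The value of learning therefore vanishes to infinite order at the threshold, which would make the threshold hard to find numerically.

\section{Conclusion}

The misperception discovered by Kaji, Kandori and Yamamoto has a definite size, the fourth root of the discount rate. Looking ahead removes the equilibria whose variance exceeds a threshold and leaves the others in place.

Our results concern the two-parameter Gaussian model. We obtain the limiting law of $w_\infty/\bar w$ only for priors near an equilibrium. For a fixed prior we prove that this ratio stays away from zero and is asymptotically at most one, but not that its law converges.

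\appendix
\numberwithin{equation}{section}

\section{Posterior and value foundations}

Let $\mathcal F_t$ contain the history before date $t$ and the action $x_t$, and let $E_t$ be expectation given $\mathcal F_t$. The standardized forecast errors $\eta_t$ are $N(0,1)$ and independent of $\mathcal F_t$, and
\begin{equation}\label{eq:k}
\theta_{t+1}=\theta_t+k_t\eta_t,\qquad\Sigma_{t+1}=\Sigma_t-k_tk_t^\top,\qquad k_t=\frac{u_t(1,0)+w_td_t(-\bar x_t,1)}{(1+u_t+w_td_t^2)^{1/2}} .
\end{equation}
In particular $\sum_{t\ge T}|k_t|^2\le\tr\Sigma_T$. By \eqref{eq:update}, for $T\le t$ and every $x$,
\begin{equation}\label{eq:anova}
V_t+A_t(\bar x_t-x)^2=V_T+A_T(\bar x_T-x)^2+\sum_{T\le j<t}(x_j-x)^2 .
\end{equation}
The choice $x=\bar x_t$ gives
\begin{equation}\label{eq:drift}
(\bar x_t-\bar x_T)^2\le u_TV_t .
\end{equation}

We use two further known facts.
\begin{enumerate}
\item[(F1)] The function $g(x;p)$ is $C^3$ in $(x,\theta,\Sigma)$, also at singular $\Sigma$. Near $(\vt,0)$ with $\vt\in\Theta^I$, its maximizer $\phi(p)$ is unique and $C^2$, and $\phi(\cdot,0)=h$ (KKY~I, Lemmas S4.1 and S4.3).
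\item[(F2)] Optimal policies exist, $\mathcal V$ solves the Bellman equation, and an optimal policy almost surely chooses a maximizer of that equation at each date (KKY~II, Proposition A.1 and Lemma A.3).
\end{enumerate}
By Assumption 1, $g$ and its derivatives grow at most exponentially in $\theta$.

Write $J_t=J(p_t)$, $W_t=W(p_t)$ and $\ell_t=J_t-g(x_t;p_t)\ge0$. The process $J_t$ is a submartingale closed by $J_\infty=J(p_\infty)$. The Bellman equation reads
\begin{equation}\label{eq:bell}
W_t\ge NE_t(J_{t+1}-J_t)-\ell_t+\delta E_tW_{t+1}
\end{equation}
for every policy, with equality for optimal ones.

\begin{lemma}[The value of learning vanishes]\label{lem:value}
Under an optimal policy, $W_t\to0$ and $\ell_t\to0$ almost surely, $L$ exists, $E[L]=E[g^*(\vt)-J_\infty]$, and
\[
\sum_{t\ge T}E\bigl[\ell_t+(1-\delta)W_t\bigr]\le NE[J_\infty-J_T].
\]
\end{lemma}

\begin{proof}
No future period yields more than $E_tJ_\infty$ in expectation. Thus $(1-\delta)W_t\le E_tJ_\infty-J_t$, which tends to zero almost surely and in mean. Summing the expectation of \eqref{eq:bell} over $t\ge T$ gives the display, and hence $\ell_t\to0$. If $w_\infty=0$, then $p_\infty$ is the point mass at $\vt$ and $L=0$. Otherwise $x_\infty$ is myopically optimal at $p_\infty$ and $L=g^*(\vt)-g(x_\infty;\vt)$. Conditioning on the whole history gives the formula for $E[L]$.
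\end{proof}

\begin{lemma}[Regret]\label{lem:regret}
For a fixed prior there is $C$ such that, for large $N$, every optimal policy satisfies
\[
E\sum_t\delta^t[g^*(\vt)-g(x_t;\vt)]\le C\sqrt N,\qquad E[L]\le\frac C{\sqrt N},\qquad E\sum_{t\ge N}\Bigl(\ell_t+\frac{W_t}N\Bigr)\le C\sqrt N .
\]
\end{lemma}

\begin{proof}
Alternate between the endpoints of $X$ for $n=2\lceil\sqrt N\rceil$ periods, and then repeat the myopic action of date $n$. Under this policy $\Sigma_n=O(1/n)$ is deterministic and $\theta_n\sim N(\theta_0,\Sigma_0-\Sigma_n)$. Taylor's theorem gives $EJ_n\ge Eg^*(\theta_n)-O(1/n)$. The integral of $g^*$ against $N(\theta_0,\Sigma)$ is smooth in $\Sigma$ near $\Sigma_0$, so $Eg^*(\theta_n)=Eg^*(\vt)+O(1/n)$. The discounted regret is therefore $O(n+N/n)$, and an optimal policy does no worse.

Under an optimal policy, $Eg(x_t;\vt)\le EJ_{\lceil N\rceil}$ for $t\le N$. So the first bound gives $E[g^*(\vt)-J_{\lceil N\rceil}]=O(N^{-1/2})$, and Lemma~\ref{lem:value} gives the other two.
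\end{proof}

\section{Optimal behavior near an equilibrium}\label{app:local}

Fix a closed ball $B\subset\Theta^I$. In this appendix $K$ denotes constants that depend only on $U$, $X$ and $B$. The symbols $O$ and $o$ refer to $N\to\infty$. They are uniform over histories and policies, but may depend on the number $\Lambda$ below and on tolerances fixed beforehand.

By (F1), there is a neighborhood $\mathcal U$ of $B\times\{0\}$ on which $\phi$ is interior and $C^2$, and on which $[J(p)-g(x;p)]/(x-\phi(p))^2$ extends to a uniformly continuous function of $(x,p)$ bounded away from zero. In particular $\kappa_0$ is continuous. For $p\in\mathcal U$, the action $h(\theta)$ loses at most $K|\vt-\theta|^2e^{K|\vt-\theta|}$ relative to $g^*(\vt)$. Hence, for $N\ge1$,
\begin{equation}\label{eq:Wcrude}
W(p)\le KN\tr\Sigma\quad(p\in\mathcal U),\qquad W(p)\le KNe^{K|\theta|}\quad(\tr\Sigma\le1).
\end{equation}

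\subsection{The shifted gap}

Shrinking $\mathcal U$, extend $\phi$ to a function on the whole space with bounded derivatives up to order two. Where $p$ is near $B\times\{0\}$ and $\bar x$ is near $\phi(p)$, let $\psi=\phi_a/(\phi_b-\bar x\phi_a)$, and extend $\psi$ to a bounded Lipschitz function of $(p,\bar x)$. Put
\[
z_t=\phi(p_t),\qquad e_t=x_t-z_t,\qquad D_t=z_t-\bar x_t+\psi_t\frac{u_t}{w_t},\qquad Y_t=D_t+e_t=d_t+\psi_t\frac{u_t}{w_t},
\]
\[
\sigma_t=N\gamma(\theta_t)^2w_t^2,\qquad\bar\sigma_t=\kappa(\theta_t)(1-\kappa(\theta_t)),\qquad F_t=N^{3/2}u_t^2 .
\]
Thus $\sigma_t/\bar\sigma_t=(w_t/\bar w(\theta_t))^2$. Given $\Lambda\ge1$, call date $t$ \emph{local} if
\[
\dist(\theta_t,B)+|z_t-\bar x_t|\le\Lambda N^{-1/10},\qquad A_t\ge N,\qquad \Lambda^{-1}\le\sqrt N\,w_t\le\Lambda .
\]

In Lemmas~\ref{lem:step}--\ref{lem:above}, date $0$ is local, and payoffs are rescaled so that $Q(\theta_0)=2$. Given $q\in(0,1)$, let $\tau$ be the first date with $|\theta_t-\theta_0|>N^{-1/8}$ or $w_t<qw_0$. By \eqref{eq:drift}, $D_t=O(N^{-1/10})$ and $\sigma_t\le\sigma_0+o(1)$ before $\tau$.

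\begin{lemma}[One step]\label{lem:step}
Under any policy and for $t<\tau$, there is an $\mathcal F_t$-measurable $c_t$ with $Nc_t^2=\sigma_t+o(1)$ such that
\begin{gather}
D_{t+1}=D_t+c_tY_t\eta_t+R_t,\qquad|R_t|\le K\bigl(u_t|Y_t|+w_t^2Y_t^2+u_t^2/w_t\bigr)(1+\eta_t^2),\label{eq:D}\\
NE_t(J_{t+1}-J_t)=(\sigma_t+o(1))Y_t^2+O(F_0^2),\label{eq:J}\\
\bigl|NE_t(D_{t+1}^2-D_t^2)-\sigma_tY_t^2\bigr|\le KNu_0|D_tY_t|+o(1)Y_t^2+O(|D_t|F_0+F_0^2).\label{eq:D2}
\end{gather}
\end{lemma}

\begin{proof}
Drop the index $t$, and let $c=w(\phi_b-\bar x\phi_a)(1+u+wd^2)^{-1/2}$. By \eqref{eq:k}, $\nabla_\theta\phi\cdot k=cY$ and $|k|\le K(u+w|Y|)$. Thus
\begin{equation}\label{eq:z}
|z_{t+1}-z-cY\eta|\le K|k|^2(1+\eta^2).
\end{equation}
In one step $\bar x$ changes by at most $u|d|$, the ratio $u/w=V/A$ by at most $ud^2+u^2/w$, and $\psi$ by at most $K|k|(1+|\eta|)+Ku$. Since $|d|\le K$ and $|d|\le|Y|+Ku/w$, this proves \eqref{eq:D}. Squaring, and using $|Y|\le K$ and $D=o(1)$, gives \eqref{eq:D2}.

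For \eqref{eq:J}, note that $E_t(J_{t+1}-J_t)=E_t[J_{t+1}-g(z;p_{t+1})]$. When $|k\eta|\le|k|^{1/2}$, the integrand is $(1+o(1))(z_{t+1}-z)^2$. By Gaussian tails, the other values of $\eta$ contribute $O(|k|^4)$ to the expectation of either expression. Now use \eqref{eq:z}.
\end{proof}

\subsection{Bounds on the value of learning}

\begin{lemma}[Upper bound]\label{lem:upper}
There is $K_1\ge2$, depending only on $U,X,B$, with the following property. Let $0<\eps\le\eps_0$ and $q=\eps/K_1$. Suppose that $Nu_0\le\eps/K_1$, $0<\lambda\le\kappa(\theta_0)-\eps_0$ and $\lambda(1-\lambda)\ge\sigma_0+\eps$. Put $S=1/(1-\lambda)$. Then, for large $N$, every optimal policy satisfies
\[
W_0+\frac12E\sum_{t<\tau}\delta^t\bigl[\eps_0(Y_t-SD_t)^2+\eps Y_t^2\bigr]\le(S-1)(N+1)D_0^2+O(NF_0^2).
\]
\end{lemma}

\begin{proof}
Iterate \eqref{eq:bell} up to $\tau$, and add the telescoping sum for $\delta^t(S-1)(N+1)D_t^2$. Since $\delta(N+1)=N$,
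\[
W_0\le(S-1)(N+1)D_0^2+E\sum_{t<\tau}\delta^tI_t+E[\delta^\tau W_\tau],
\]
where $I_t=NE_t(J_{t+1}-J_t)-\ell_t+(S-1)[NE_t(D_{t+1}^2-D_t^2)-D_t^2]$.

\emph{The running term.} Write $f=Y-SD$. We have $S\sigma_t\le\lambda-\eps+o(1)$. If $|e|\le N^{-1/20}$, then $\ell=(1+o(1))(Y-D)^2$, and we use the identity
\[
\lambda Y^2-(Y-D)^2-(S-1)D^2=-f^2/S .
\]
Otherwise $D=o(|e|)$ and $\ell\ge(\kappa(\theta_0)-o(1))Y^2$. In both cases
\[
S\sigma_tY^2-\ell-(S-1)D^2\le-\eps_0f^2-\eps Y^2+o(1)(Y^2+D^2).
\]
Moreover $D^2\le2Y^2+2f^2$. So \eqref{eq:J}, \eqref{eq:D2} and Young's inequality give $I_t\le-\frac34(\eps_0f_t^2+\eps Y_t^2)+O(F_0^2)$ if $K_1$ is large.

\emph{The terminal term.} Let $\mathcal Y=E\sum_{t<\tau}\delta^tY_t^2$. It remains to show that $E[\delta^\tau W_\tau]\le\frac\eps4\mathcal Y+O(NF_0^2)$. We use \eqref{eq:Wcrude} and distinguish three kinds of exit.

First, $p_\tau\notin\mathcal U$ requires a last step $|k_t\eta_t|$ above a fixed constant. Such exits contribute at most $KN\,E\sum_{t<\tau}\delta^t|k_t|^4=o(1)\mathcal Y+O(NF_0^2)$.

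Second, if $p_\tau\in\mathcal U$ and $w_\tau<qw_0$, then $W_\tau\le KNqw_0$ for large $N$. Also
\[
w_0/2\le\sum_{t<\tau}|k_t|^2\le Kw_0^2\sum_{t<\tau}Y_t^2+Ku_0 ,
\]
where $u_0=o(w_0)$. Since $\sigma_0\le1/4$, we have $Nw_0^2\le K$. These exits contribute at most $Kq\mathcal Y\le\frac\eps8\mathcal Y$.

Third, if $p_\tau\in\mathcal U$ and $|\theta_\tau-\theta_0|>N^{-1/8}$, then $W_\tau=O(\sqrt N)$. Write $k_t=k_t'+k_t''$ with $|k_t'|\le Kw_0|Y_t|$ and $|k_t''|\le Ku_t$. Then
\[
E\Bigl[\delta^\tau\Bigl|\sum_{t<\tau}k_t'\eta_t\Bigr|^2\Bigr]=O(\mathcal Y/N),\qquad E\Bigl|\sum_{t<\tau}k_t''\eta_t\Bigr|^8\le K\Bigl(\sum_tu_t^2\Bigr)^4\le Ku_0^4 .
\]
By Markov's inequality, these exits contribute $O(N^{-1/4}\mathcal Y+N^{3/2}u_0^4)$. Since $NF_0^2=N^4u_0^4$, the proof is complete.
\end{proof}

For $S\in[1,2]$ and $s>0$, define
\[
\Gamma(\sigma,S,s)=\bigl(\sigma S^2-(S-1)^2\bigr)\int_0^se^{(\sigma S^2-1)r}\,dr .
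\]
If $\sigma=\lambda(1-\lambda)$ with $\lambda<1/2$ and $S=1/(1-\lambda)$, then $\sigma S^2=S-1$, and
\begin{equation}\label{eq:Gamma}
\Gamma(\sigma,S,s)=(S-1)\bigl(1-e^{-(2-S)s}\bigr).
\end{equation}

\begin{lemma}[Lower bound]\label{lem:lower}
Given $\Lambda$, $s$ and $\eps>0$, there is $\eps_1>0$ such that, if $Nu_0\le\eps_1$, $\sqrt ND_0^2\le\eps_1$ and $N$ is large, then for all $S\in[1,2]$,
\[
W_0\ge\bigl(\Gamma(\sigma_0,S,s)-\eps\bigr)ND_0^2-O(NF_0^2).
\]
\end{lemma}

\begin{proof}
Take $q$ close to one. Until $\tau\wedge sN$, play $x_t=z_t+(S-1)D_t$, which is feasible because $D_t=o(1)$. Then $Y_t=SD_t$, and \eqref{eq:D} becomes
\[
D_{t+1}=(1+Sc_t\eta_t)D_t+O\bigl((|D_t|+F_0)/N\bigr)(1+\eta_t^2).
\]
The Burkholder and Gronwall inequalities give $E\max_{t\le\tau\wedge sN}D_t^4=O(D_0^4+F_0^4)$. Hence the expected increase in $V$ is $O(ND_0^2+1)$, and
\[
P(\tau\le sN)\le O(\eps_1)/(1-q)+o(1).
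\]
By Cauchy--Schwarz, $E[D_\tau^2;\tau\le sN]$ is then an arbitrarily small multiple of $D_0^2+F_0^2$. Now \eqref{eq:D2} gives, for $t\le sN$,
\[
\bigl|E[D_t^2;t<\tau]-e^{\sigma_0S^2t/N}D_0^2\bigr|\le\eps'D_0^2+O(F_0^2),
\]
where $\eps'$ is as small as we like if $1-q$ and then $\eps_1$ are small. By \eqref{eq:J}, the flow $NE_t(J_{t+1}-J_t)-\ell_t$ is at least $(\sigma_0S^2-(S-1)^2-\eps')D_t^2-O(F_0^2)$. Iterate \eqref{eq:bell}, using $W\ge0$ and $\delta^t=(1+o(1))e^{-t/N}$.
\end{proof}

\begin{lemma}[No rest above the threshold]\label{lem:above}
Given $\Lambda$ and $\eps>0$, there is $\eps_1>0$ such that $\sigma_0\le\bar\sigma_0+\eps$ whenever $1/N$, $Nu_0$, $\sqrt ND_0^2$ and $W_0/\sqrt N$ are all at most $\eps_1$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence along which these four quantities vanish, $\theta_0$ converges to a point of $B$, and $\sigma_0\to\sigma>\kappa(1-\kappa)$. Here and below $\kappa$, $\kappa_0$ and $h$ are evaluated at that point. For an action $x^\circ\ne h$, let $\Delta=(x^\circ-h)^2$, and let $\kappa^\circ\Delta$ be its loss under complete information.

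We can choose $x^\circ$, $S$ and $s$ so that $\Gamma=\Gamma(\sigma,S,s)>0$ and $\sigma(1+\Gamma)>\kappa^\circ$. If $\sigma>1/4$, take $S=2$ and $s$ large. If $\sigma\le1/4$, then $\kappa=\kappa_0<1/2$. Take $\lambda\in(\kappa_0,1/2)$ with $\lambda(1-\lambda)\le\sigma$, and put $S=1/(1-\lambda)$. By \eqref{eq:Gamma} and monotonicity in $\sigma$, $\liminf_{s\to\infty}\sigma(1+\Gamma)\ge\lambda>\kappa_0$, which suffices.

Play $x^\circ$ for $n=\lfloor\nu\sqrt N\rfloor$ periods, with $\nu$ small. By \eqref{eq:bell},
\[
W_0\ge\delta^n\bigl[NE(J_n-J_0)+EW_n\bigr]-(\kappa^\circ+o(1))n\Delta .
\]
The design is deterministic, with $V_n-V_0=(1+o(1))n\Delta$ and $\bar x_n-\bar x_0=O(N^{-1/2})$. So $N^{1/4}(z_n-z_0)$ and $N^{1/4}D_n$ both converge in law to a centered normal variable $\xi$ with variance $\sigma\nu\Delta(1+O(\nu))$.

Fatou's lemma, applied to $J_n-g(z_0;p_n)\ge0$, gives $\liminf\sqrt NE(J_n-J_0)\ge E\xi^2$. Let $\eps'>0$ be small. Lemma~\ref{lem:lower} at date $n$, together with $W_n\ge0$, gives
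\[
\liminf EW_n/\sqrt N\ge(\Gamma-\eps'-O(\nu))\,E[\xi^2;\xi^2<\eps''],
\]
where $\eps''>0$ depends on $\eps'$ but not on $\nu$. As $\nu\to0$, the truncation removes a vanishing share of $E\xi^2$. Since $\delta^n\to1$ and $\sigma(1+\Gamma)>\kappa^\circ$, small $\eps'$ and $\nu$ give $\liminf W_0/\sqrt N>0$, a contradiction.
\end{proof}

\subsection{Trapping below the threshold}

\begin{lemma}[A zero gap is absorbing]\label{lem:trap}
For every $\eps>0$ there is $s_0(\eps)\ge1$, not depending on $\Lambda$, with the following property. Suppose that date $T$ is local, $A_T\ge s_0(\eps)N$, $\sigma_T\le\bar\sigma_T-\eps$ and $|z_T-\bar x_T|\le N^{-1/3}$. Then, under an optimal policy, $w_\infty=(1-o(1))w_T$ with conditional probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the first date after $T$ with $w_t<w_T/2$ or $|\theta_t-\theta_T|>N^{-1/8}/2$. Every date $t\in[T,\zeta)$ is local for a larger $\Lambda$ and satisfies $\sigma_t\le\bar\sigma_t-\eps/2$. If $q\le1/2$, the exit time $\tau$ started from such a date is at least $\zeta$. Put $n=\lceil N\rceil$, and let $\sum'$ denote a sum over $t\le j<(t+n)\wedge\zeta$.

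\emph{A growth bound.} Apply Lemma~\ref{lem:upper} at $t$, with $\lambda<1/2$ solving $\lambda(1-\lambda)=\bar\sigma_t-\eps/4$ and both tolerances equal to $\eps/4$. This is allowed if $s_0\ge4K_1/\eps$. With \eqref{eq:D2}, it gives
\begin{equation}\label{eq:grow}
\frac1NE_t{\sum}'(Y_j^2+D_j^2)+E_t[D_{t+n}^2;t+n<\zeta]=O(D_t^2+F_t^2).
\end{equation}

\emph{Contraction.} Let $\eps'\le\eps/4$ be small. Apply Lemma~\ref{lem:upper} again, now with $\lambda(1-\lambda)=\sigma_t+\eps'$ and tolerances $\eps'$ and $\eps/4$. Apply Lemma~\ref{lem:lower} and \eqref{eq:Gamma} with the root of $\lambda(1-\lambda)=\sigma_t$ and with $s$ large. Both roots are at most $1/2-\eps/4$, so the two bounds on $W_t$ differ by $O(\eps')ND_t^2+O(NF_t^2)$. Hence there are $\eps_1>0$ and an $\mathcal F_t$-measurable $S\in[1,2]$ such that $f_j=Y_j-SD_j$ satisfies
\[
E_t{\sum}'f_j^2\le C\eps'ND_t^2+O(NF_t^2)\qquad\text{if }Nu_t\le\eps_1\text{ and }\sqrt ND_t^2\le\eps_1 .
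\]
Here and below $C$ does not depend on $\eps'$, and we take $\eps_1\le\eps'$.

Let $D^\circ_t=D_t$ and $D^\circ_{j+1}=(1+Sc_j\eta_j)D_j^\circ$, with $c_j=N^{-1/2}$ for $j\ge\zeta$. For small $c$ we have $E|1+c\eta|^{3/4}\le1-c^2/K$ (KKY~I, Lemma S2.5). Since $Nc_j^2$ is bounded below, $E_t|D^\circ_{t+n}|^{3/4}\le(1-2\chi)|D_t|^{3/4}$ for some $\chi>0$ that depends on $\Lambda$ but not on $\eps'$.

Before $\zeta$, the difference $\Delta_j=D_j-D_j^\circ$ obeys
\[
\Delta_{j+1}=(1+Sc_j\eta_j)\Delta_j+c_jf_j\eta_j+R_j .
\]
Because $|f_j|\le K$ and $D_j=o(1)$, \eqref{eq:D} gives $N|R_j|\le C(|f_j|+\eps'|D_j|+F_t)(1+\eta_j^2)$. Therefore
\[
E_j\Delta_{j+1}^2\le\Bigl(1+\frac CN\Bigr)\Delta_j^2+\frac CN\bigl(f_j^2+\eps'D_j^2+F_t^2\bigr).
\]
By \eqref{eq:grow}, $E_t[\Delta_{t+n}^2;t+n<\zeta]\le C\eps'D_t^2+O(F_t^2)$. Fix $\eps'$ small. Subadditivity of $|\cdot|^{3/4}$ then gives, under the same conditions on $u_t$ and $D_t$,
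\begin{equation}\label{eq:contract}
E_t\bigl[|D_{t+n}|^{3/4};t+n<\zeta\bigr]\le(1-\chi)|D_t|^{3/4}+O(F_t^{3/4}).
\end{equation}

\emph{Summation.} Let $t_i=T+in$, and let $i^*$ be the first index with $\sqrt ND_{t_i}^2>\eps_1$. We have $|D_T|^{3/4}=O(N^{-1/4})$ and $\sum_iF_{t_i}^{3/4}=O(N^{-3/8})$. Use \eqref{eq:grow} for the boundedly many indices with $Nu_{t_i}>\eps_1$, and \eqref{eq:contract} for the others. This yields
\[
\sum_iE_T\bigl[|D_{t_i}|^{3/4};t_i<\zeta,\ i\le i^*\bigr]=O(N^{-1/4}).
\]
In particular $t_{i^*}<\zeta$ has probability $O(N^{-1/16})$. By \eqref{eq:grow}, subadditivity and Jensen's inequality,
\[
E_T\Bigl(\sum_{T\le j<\zeta\wedge t_{i^*}}Y_j^2\Bigr)^{3/8}=O(N^{1/8}).
\]
Since $d_j^2\le2Y_j^2+O(Nu_j^2)$, we get $V_\zeta-V_T\le N^{2/5}=o(V_T)$ with probability $1-o(1)$. By Doob's inequality, $\theta_t$ moves by $N^{-1/8}/2$ with probability $O(N^{-1/4})$. So $\zeta=\infty$ with probability $1-o(1)$, and the claim follows.
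\end{proof}

\begin{lemma}[The path in information time]\label{lem:path}
Let $T$ be a stopping time, and condition on a history at which $T$ is local and $A_T\ge s_0(\eps)N$. Put $r_t=1-w_t/w_T$. On an enlarged space there is a standard Brownian motion $Z$ with $b_t-b_T=\sqrt{w_T}Z(r_t)$ for $t\ge T$. Under an optimal policy, with conditional probability $1-o(1)$, the following hold for all $t\ge T$ with $w_t\ge w_T/\Lambda$.
\begin{enumerate}
\item[(a)] Date $t$ is local for a larger $\Lambda$, $\theta_t=\theta_T+o(1)$, $r_{t+1}-r_t=o(1)$, and
\[
z_t-z_T=\sqrt{w_T}\,[\gamma(\theta_T)Z(r_t)+o(1)].
\]
\item[(b)] If $\sigma_t\le\bar\sigma_t-\eps$ and $(z_t-\bar x_t)(z_{t+1}-\bar x_{t+1})\le0$, then $w_\infty=(1-o(1))w_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\mathcal F_t$, the increment of $b$ is centered normal with the known variance $w_t-w_{t+1}=O(1/N)$. Interpolate with independent Brownian bridges, and continue with an independent Brownian motion. This constructs $Z$.

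By Doob's inequality, with probability $1-o(1)$, $\theta_t$ stays within $N^{-1/5}$ of $\theta_T$, and the martingale $a_t+b_t\bar x_T$, whose variance is at most $u_T$, moves by less than $N^{-1/3}$. A Taylor expansion of $\phi$ then gives
\[
z_t-z_T=(\phi_b-\bar x_T\phi_a)(b_t-b_T)+O(N^{-1/3}).
\]
Together with \eqref{eq:drift}, this proves (a).

Next, $E_T\sum_t|k_t\eta_t|^4=O(N^{-3/2})$. So with probability $1-o(1)$ every step of $z_t-\bar x_t$ is smaller than $N^{-1/3}$. A date as in (b) then satisfies the hypotheses of Lemma~\ref{lem:trap}. Apply that lemma at the first date from $T$ on that satisfies them.
\end{proof}

\section{Proof of the arcsine law}\label{app:arc}

\begin{proof}[Proof of Theorem~\ref{thm:arc}]
Take $B$ centered at $\vt^e$, and apply Lemma~\ref{lem:path} with $T=0$. Let $\bar r=\max\{1-1/\rho,0\}$, and let $r^*$ be the first zero of $Z$ in $[\bar r,\infty)$. We claim that
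\begin{equation}\label{eq:claim}
r_\infty-\min\{r^*,1\}\to0\quad\text{in probability}.
\end{equation}
Fix $\eps>0$. By \eqref{eq:drift}, the hypotheses and Lemma~\ref{lem:path}(a), with probability $1-o(1)$ every date with $r_t\le1-\eps$ is local and satisfies
\begin{equation}\label{eq:gapBM}
z_t-\bar x_t=\sqrt{w_0}\,[\gamma(\vt^e)Z(r_t)+o(1)],\qquad\sigma_t/\bar\sigma_t=\rho^2(1-r_t)^2+o(1).
\end{equation}

\emph{Learning does not stop later.} Brownian motion changes sign immediately after $r^*$. So, for small $\eps'$, with probability at least $1-\eps$ it takes values above $\eps'$ and below $-\eps'$ on $[r^*+\eps',r^*+\eps]$. Suppose in addition that $r_\infty>r^*+3\eps$. Then $r_t$ crosses this interval in steps of size $o(1)$. By \eqref{eq:gapBM}, $z_t-\bar x_t$ changes sign at a date where $\bar\sigma_t-\sigma_t$ is bounded away from zero. Lemma~\ref{lem:path}(b) gives $r_\infty\le r^*+\eps+o(1)$, a contradiction. Hence $P(r_\infty>r^*+3\eps)\le\eps+o(1)$.

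\emph{Learning does not stop earlier.} We may assume that $\rho>1$. Suppose that $r_\infty\le1-\eps$. Then $d_t\to0$, and $\ell_t\to0$ and $W_t\to0$ by Lemma~\ref{lem:value}. Since all dates are local, $z_t-\bar x_t\to0$ and $D_t\to0$. So \eqref{eq:gapBM} gives $Z(r_\infty)=o(1)$, and Lemma~\ref{lem:above}, applied at late dates, gives $r_\infty\ge\bar r-o(1)$. Almost surely $Z(\bar r)\ne0$, so $|Z|$ is bounded away from zero on $[\bar r-\eps',r^*-\eps]$ for small random $\eps'>0$. Thus $P(r_\infty<\min\{r^*,1\}-\eps)\to0$. This proves \eqref{eq:claim}.

If $\rho\le1$, then $r^*=0$, and (i) follows. If $\rho>1$, L\'evy's arcsine law states that $P(r^*\ge r)=\frac2\pi\arcsin\sqrt{\bar r/r}$ for $r\ge\bar r$. The choice $r=1-v/\rho$ gives (ii).
\end{proof}

\section{Proof of the fourth-root law}\label{app:root}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Finitely many small closed balls in $\Theta^I$ cover all but an arbitrarily small part of its prior mass. So it suffices to prove (i) on $\{\vt\in B\}$ for one such ball. We take $B$ so small that $h_b-xh_a$ is bounded away from zero on $B$ for all $x$ near $h(B)$. Fix $\eps>0$. We say that an event is \emph{likely} if, for large $N$, the probability that $\vt\in B$ and the event fails is at most a fixed multiple of $\eps$. Dates such as $sN$ are rounded up.

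\emph{Step 1: the first horizons.} Given $\mathcal F_t$ and $\alpha+\beta\bar x_t$, the parameter lies on a line with direction $(-\bar x_t,1)$, and $\beta\sim N(b_t,w_t)$. If $\bar x_t$ is near $h(B)$, the slope of $h$ along this line is bounded away from zero within $B$. Hence, for small $r$ and all $t\le\infty$,
\begin{equation}\label{eq:anti}
P\bigl(\vt\in B,\ |h(\vt)-\bar x_t|\le r\bigm|\mathcal F_t\bigr)\le Kr/\sqrt{w_t}.
\end{equation}

Fix $s\ge1$. On $\{\vt\in B\}$ the regret of $x$ is at least $(x-h(\vt))^2/K$. By Lemma~\ref{lem:regret} and \eqref{eq:anova},
\[
\max_{t\le sN}\bigl[V_t+A_t(\bar x_t-h(\vt))^2\bigr]=O_P(\sqrt N)
\]
on that event. Then \eqref{eq:anti} gives $w_N=O_P(N^{-1/2})$, and Doob's inequality gives $\sup_{t\ge N}|\theta_t-\vt|=O_P(N^{-1/4})$. Consequently there is $\Lambda(s)$ such that it is likely that every date $t\in[N,sN]$ is local with this $\Lambda$ and has $|z_t-\bar x_t|\le\Lambda(s)N^{-1/4}$.

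\emph{Step 2: precision falls behind $\sqrt t$.} We claim that, for every $\eps_1>0$ and every sufficiently large $s_1$, there is $s_2>s_1$ such that the following is likely:
\begin{equation}\label{eq:behind}
V_{sN}\le\eps_1\sqrt{sN}\quad\text{for }s=s_1\text{ or }s=s_2 .
\end{equation}
Let $s_0$ be given by Lemma~\ref{lem:trap} for the margin $\frac13\min_B\kappa(1-\kappa)$. Let $\tau_1$ be the first date from $s_0N$ on with $\dist(\theta_t,B)\le N^{-1/10}$ and $\sigma_t\le\bar\sigma_t/2$. If $\tau_1>s_1N$, then $V_{s_1N}\le K\sqrt N$, and \eqref{eq:behind} holds for large $s_1$.

Otherwise, by Step 1, we may restrict attention to the $\mathcal F_{\tau_1}$-event that $\tau_1\le s_1N$ is local with $\Lambda(s_1)$ and $|z_{\tau_1}-\bar x_{\tau_1}|\le\Lambda(s_1)N^{-1/4}$. Expectations in this step are taken on that event, and constants $C$ do not depend on $s_2$. Let $H_t=A_t(z_t-\bar x_t)$. By \eqref{eq:update},
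\[
H_{t+1}=H_t+A_{t+1}(z_{t+1}-z_t)-e_t .
\]
Let $\tau_2$ be the first date $t>\tau_1$ with $H_{t-1}H_t\le0$ or $\dist(\theta_t,B)>N^{-1/10}$. Fix $s$, and stop the martingale
\[
\mathcal M_t=\sum_{\tau_1\le j<t}A_{j+1}\nabla_\theta\phi(p_j)\cdot k_j\eta_j
\]
at $\tau_2\wedge sN$. Let $\Xi$ be the sum of four terms over the same dates: $|H_{\tau_1}|$, the total of $|e_j|$, the total absolute Taylor remainder in $A_{j+1}(z_{j+1}-z_j)$, and $\max_j|H_{j+1}-H_j|$. The first is at most $CN^{3/4}$. The second has mean at most $C\sqrt s\,N^{3/4}$, by Cauchy--Schwarz, $e_j^2\le K\ell_j$ and Lemma~\ref{lem:regret}. The last two have means $O(N^{1/2})$ and $O(N^{5/8})$, because $\sum|k_j|^2=O(N^{-1/2})$ and $\sum|k_j|^4=O(N^{-3/2})$. So $E\Xi\le C\sqrt s\,N^{3/4}$ for large $N$.

Since $H$ keeps its sign before $\tau_2$, the martingale $\mathcal M$, multiplied by that sign, is bounded below by $-\Xi$. Its terminal value therefore has absolute mean at most $2E\Xi$. Doob's weak maximal inequality and $|H|\le|\mathcal M|+\Xi$ give
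\[
E\max_{\tau_1\le t\le\tau_2\wedge sN}|H_t|^{1/2}\le Cs^{1/4}N^{3/8}.
\]
Let $\Omega_s$ be the sum of $(z_t-\bar x_t)^2=H_t^2/A_t^2$ over $t\in[sN/2,sN)\cap[\tau_1,\tau_2)$. Then $E(\Omega_s/\sqrt N)^{1/4}\le C$. Take $s_2$ to be a power of two, sum over $s=2,4,\dots,s_2$, and use $d_t^2\le2(z_t-\bar x_t)^2+2e_t^2$. We find that
\[
V_{\tau_2\wedge s_2N}\le C(\log s_2)^4\sqrt N
\]
is likely. If $\tau_2\le s_2N$, then Step 1 and Lemma~\ref{lem:path}(b), started at $\tau_1$, make $V_\infty\le2V_{\tau_2}$ likely. So \eqref{eq:behind} follows for large $s_2$.

\emph{Step 3: a quiet date.} Given $\eps_2>0$, call a date $t\ge N$ \emph{quiet} if $\dist(\theta_t,B)\le N^{-1/10}$ and
\[
(N+V_t^2)u_t+(\sqrt N+V_t)(z_t-\bar x_t)^2+W_t/\sqrt N\le\eps_2 .
\]
By Lemma~\ref{lem:regret}, $\sum_{t\ge N}(\ell_t+W_t/N)\le C\sqrt N$ is likely, with $C$ independent of $\eps_1$. Choose $s_1\ge(1+C)^2/\eps_1^2$. For the $s$ in \eqref{eq:behind}, the sum of $d_t^2+\ell_t+W_t/N$ over $[sN/2,sN)$ is at most $3\eps_1\sqrt{sN}$. So some date in this range has
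\[
(z_t-\bar x_t)^2+W_t/N\le K\eps_1/\sqrt{sN}.
\]
That date is quiet if $\eps_1$ is small. Hence it is likely that the first quiet date $T$ is at most $s_2N$. Note that $T$ is a stopping time.

\emph{Step 4: the variance stays put.} Fix a small $\eps_3>0$. If $\sigma_T>\bar\sigma_T+\eps_3$, then $1/K\le\sqrt Nw_T\le\Lambda(1)$, so $T$ is local with a constant that does not depend on $\eps_2$. Lemma~\ref{lem:above} rules this out when $\eps_2$ is small. Thus $\sigma_T\le\bar\sigma_T+\eps_3$, which gives
\[
w_\infty\le w_T\le(1+K\eps_3+o(1))\bar w(\vt).
\]

Now apply Lemma~\ref{lem:path} at $T$ with margin $\eps_3$, which is allowed when $\eps_2\le1/s_0(\eps_3)$. At dates with $K\eps_3\le r_t\le2/3$ we have $\sigma_t\le\bar\sigma_t-\eps_3$. By \eqref{eq:drift} and quietness, we also have
\[
\bigl|(z_t-\bar x_t)/\sqrt{w_T}-\gamma(\theta_T)Z(r_t)\bigr|\le3\sqrt{\eps_2}+o(1).
\]
Choose $\eps_3$, and then $\eps_2$, so small that with probability at least $1-\eps$ the process $\gamma(\theta_T)Z$ takes values above $4\sqrt{\eps_2}$ and below $-4\sqrt{\eps_2}$ on $[2K\eps_3,1/2]$. The constants $\eps_1,s_1,s_2$ are chosen after these. On that event, either $r_\infty\le1/2$, or the gap changes sign and Lemma~\ref{lem:path}(b) applies. So it is likely that
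\[
w_\infty\ge\frac{w_T}3\ge\frac1{3\Lambda(s_2)\sqrt N}.
\]

\emph{Step 5: errors and loss.} Given the whole history, $\beta-b_\infty\sim N(0,w_\infty)$. So the bounds on $w_\infty$ give both bounds on $|b_\infty-\beta|$. The lower bound on $|x_\infty-h(\vt)|$ follows from \eqref{eq:anti} with $t=\infty$. On $\{\vt\in B,\ w_\infty>0\}$ we have $L\ge(x_\infty-h(\vt))^2/K$. This gives the lower bound in (ii). Lemma~\ref{lem:regret} gives the upper bound in (ii) and, by Markov's inequality, the upper bound on $|x_\infty-h(\vt)|$.
\end{proof}

\section{Proofs for a fixed discount factor}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Call a policy a \emph{plan} if its first finitely many actions are continuous functions of the earlier errors $\eta_t$ and its later actions equal a constant. By \eqref{eq:k} and dominated convergence, the payoff of a plan is continuous in the initial belief, also at singular covariances. Since $W_t\to0$, almost surely no plan started at $p_\infty$ earns more than $J_\infty/(1-\delta)$.

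Fix such a path, with $w=w_\infty>0$ and $x_\infty$ interior, and restart time at $p_\infty$. Play $x_\infty+\nu v_t$ for $t\le T$ and $x_\infty$ afterwards, where $v_t$ is a bounded continuous function of $\eta_0,\dots,\eta_{t-1}$. Put $\xi_t=\sum_{j<t}v_j\eta_j$. The mean outcome at $x_\infty$ is known and $x_\infty$ is myopically optimal. Therefore, as $\nu\to0$,
\[
g(x_\infty;p_t)=J_\infty,\qquad g_x(x_\infty;p_t)=M_\infty(b_t-b_\infty)=\nu M_\infty w\xi_t+O(\nu^3),
\]
and $g_{xx}(x_\infty;p_t)=-Q_\infty+O(\nu)$, with errors measured in $L^2$. The coefficient of $\nu^2$ in the payoff cannot be positive, so
\[
2M_\infty w\,E\sum_{t\le T}\delta^tv_t\xi_t\le Q_\infty E\sum_{t\le T}\delta^tv_t^2 .
\]
By density this holds for all adapted square-integrable $v_t$. Take $v_0=1$ and $v_t=\pm\xi_t/\sqrt N$ for $t\ge1$, with the sign of $M_\infty$. Since $1+1/N=1/\delta$, we have $\delta^tE\xi_t^2=\delta$ for $t\ge1$. The inequality becomes
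\[
2|M_\infty|w\,\frac{\delta T}{\sqrt N}\le Q_\infty\Bigl(1+\frac{\delta T}N\Bigr).
\]
Let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ad}]
With $u=0$ the average action does not move. Let $D_t=b_t-\bar x$ and $f_t=d_t-2D_t$. Then $D_0=0$, $D_{t+1}=D_t+\sqrt{w_tw_{t+1}}\,d_t\eta_t$ and $w_t-w_{t+1}=w_tw_{t+1}d_t^2$. Hence
\[
E\sum_t\delta^tD_t^2=NE\sum_t\delta^tw_tw_{t+1}d_t^2 .
\]
The gain of any policy over repeating $\bar x$ is therefore
\[
E\sum_t\delta^t\Bigl(d_tD_t-\frac{d_t^2}2\Bigr)=\frac14E\sum_t\delta^t\bigl[(4Nw_tw_{t+1}-1)d_t^2-f_t^2\bigr].
\]
This is nonpositive if $\eps\le0$. If $\eps>0$, the previous proof supplies a plan with a positive gain.

For the upper bound, let $\Phi=E\sum_t\delta^tf_t^2$. For every $T$, four times the gain is at most
\[
\eps E\sum_{t<T}\delta^td_t^2+4Nw\delta^T-\Phi .
\]
Since $\delta(1+4w^2)\le1+\eps$, we have $\sqrt\delta\,\|D_{t+1}\|_2\le\sqrt{1+\eps}\,\|D_t\|_2+w\|f_t\|_2$. For $t\le T\le1/\eps$, Cauchy--Schwarz gives $\delta^tED_t^2\le CT\Phi$. So $E\sum_{t<T}\delta^td_t^2\le C_1T^2\Phi$ for some $C_1\ge1$. The choice $T=\lfloor(C_1\eps)^{-1/2}\rfloor$ bounds the gain by $Nw\delta^T$.
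\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item Aghion, P., P. Bolton, C. Harris and B. Jullien (1991). Optimal learning by experimentation. \emph{Review of Economic Studies} 58, 621--654.
\item Athans, M., R. Ku and S. Gershwin (1977). The uncertainty threshold principle. \emph{IEEE Transactions on Automatic Control} 22, 491--495.
\item Broder, J. and P. Rusmevichientong (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research} 60, 965--980.
\item Easley, D. and N. Kiefer (1988). Controlling a stochastic process with unknown parameters. \emph{Econometrica} 56, 1045--1064.
\item Esponda, I. and D. Pouzo (2016). Berk--Nash equilibrium: A framework for modeling agents with misspecified models. \emph{Econometrica} 84, 1093--1130.
\item Fudenberg, D. and K. He (2026). Patient learning in endogenous environments. arXiv:2611.37896.
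\item Kaji, T., M. Kandori and Y. Yamamoto (2026a). Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026.
\item Kaji, T., M. Kandori and Y. Yamamoto (2026b). Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027.
\item Keller, G. and S. Rady (1999). Optimal experimentation in a changing environment. \emph{Review of Economic Studies} 66, 475--507.
\item Keskin, N. B. and A. Zeevi (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research} 62, 1142--1167.
\item Kiefer, N. and Y. Nyarko (1989). Optimal control of an unknown linear process with learning. \emph{International Economic Review} 30, 571--586.
\item McLennan, A. (1984). Price dispersion and incomplete learning in the long run. \emph{Journal of Economic Dynamics and Control} 7, 331--347.
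\item Rothschild, M.\ (1974). A two-armed bandit theory of market pricing. \emph{Journal of Economic Theory} 9, 185--202.
\item Wieland, V. (2000). Learning by doing and the value of optimal experimentation. \emph{Journal of Economic Dynamics and Control} 24, 501--534.
\end{list}

\end{document}
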